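# A Short Proof of the Complexity Bound for Block Coordinate Descent with Proximal Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon and Lyu (2023) study block coordinate descent with proximal regularization (BCD-PR) for smooth nonconvex objectives under convex block constraints. Their main theorem states that, if the errors in the sub-problems are summable, all limit points are stationary and an $\varepsilon$-stationary point is reached in $O(\varepsilon^{-1}(\log\varepsilon^{-1})^2)$ iterations. We derive convergence, rate and complexity from one inequality evaluated at two points. The proof treats exact and inexact updates together, uses no sub-problem minimizers, strong convexity or compactness, and gives $O(\varepsilon^{-1})$.

The rate and complexity assertions are false as printed, so we prove them with two corrections and show that neither can be omitted. First, the constant depends on the initial objective value. Second, an inexact iterate near the boundary is tested at a length scale given by the square root of its error. The original stationarity criterion holds for exact iterates, and for inexact ones after one projected gradient step.

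## 1. Introduction

Let $\boldsymbol\Theta=\Theta^{(1)}\times\dots\times\Theta^{(m)}$ be a product of nonempty convex sets $\Theta^{(i)}\subseteq\mathbb R^{I_i}$, and let $f:\mathbb R^{I_1+\dots+I_m}\to[0,\infty)$ be differentiable. We are interested in finding approximately stationary points of the possibly nonconvex problem

$$\min_{\boldsymbol\theta\in\boldsymbol\Theta} f(\boldsymbol\theta).\tag{1}$$

BCD-PR passes from $\boldsymbol\theta_{n-1}$ to $\boldsymbol\theta_n=(\theta_n^{(1)},\dots,\theta_n^{(m)})$ by one sweep through the blocks. Given coefficients $\tau_n^{(i)}>0$, put

$$
\begin{aligned}
f_n^{(i)}(\theta)&:=f\big(\theta_n^{(1)},\dots,\theta_n^{(i-1)},\theta,\theta_{n-1}^{(i+1)},\dots,\theta_{n-1}^{(m)}\big),\\
g_n^{(i)}(\theta)&:=f_n^{(i)}(\theta)+\tfrac12\tau_n^{(i)}\|\theta-\theta_{n-1}^{(i)}\|^2 .
\end{aligned}\tag{2}
$$

For $i=1,\dots,m$ in turn, $\theta_n^{(i)}\in\Theta^{(i)}$ is chosen to minimize $g_n^{(i)}$ over $\Theta^{(i)}$, exactly or approximately.

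Without the proximal term, the iterates may fail to approach any stationary point (Powell, 1973). With it, the limit points of the exact method are stationary (Grippo & Sciandrone, 2000). Kwon & Lyu (2023, Theorem 3.4) state this conclusion for the inexact method, together with a rate and a complexity bound. Their proof uses five propositions and five auxiliary lemmas. It handles limit points by comparing each computed block with the exact minimizer through strong convexity. The rate has a separate argument, whose weights $1/(\sqrt n\log n)$ produce the logarithmic factor.

For exact updates, the shortest route we know comes from Attouch et al. (2010); see also Bolte et al. (2014). For two blocks, they prove sufficient decrease and bound a subgradient at the new iterate by the step length (Lemma 5 and inequality (24) of the arXiv version). Summing these estimates gives complexity $O(\varepsilon^{-1})$ without the Kurdyka–Łojasiewicz property. Yang (2026, Theorem 6) records this deduction for a linearized method. The subgradient, however, comes from the optimality condition at an exact minimizer. No such bound holds when errors are measured in function value, as Example 4.1 shows.

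Errors of this kind are treated, for more general block majorization-minimization methods, by Lyu & Li (2023) and Li et al. (2026), with logarithmic factors. Li et al. (2024) obtain a bound without logarithms. They assume strongly convex surrogates and test stationarity on a ball of fixed radius, which is a weaker criterion than that of Kwon and Lyu. (The $\varepsilon$ of these three papers is our $\sqrt\varepsilon$.)

**Contribution.** We regard a whole sweep as one approximate minimization of the separable function $\sum_i g_n^{(i)}$. Comparing $\boldsymbol\theta_n$ with $\boldsymbol\theta_{n-1}$ shows that $f$ decreases up to the error. Comparing it with a nearby feasible point shows that it is almost stationary. This has the following consequences.

- One proposition and a telescoping sum give convergence, rate and complexity. Inexact updates need no additional lemma.
- The sub-problems need not be convex, and the sub-level sets need not be compact. The complexity is $O(\varepsilon^{-1})$ with an explicit constant.
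- The proof identifies the length scale at which an inexact iterate is almost stationary. We show that the exponent in this scale is optimal.

For exact updates, our two comparisons reduce to the two estimates of Attouch et al., and we claim no novelty in that case. The simplification is that the inexact theorem now takes no more work than the exact one. We do not prove the printed rate and complexity assertions word for word, because Section 4 refutes them. Section 3 states exactly what is changed.

## 2. Preliminaries

A point $\boldsymbol\theta^*\in\boldsymbol\Theta$ is *stationary* if $\langle\nabla f(\boldsymbol\theta^*),\boldsymbol\theta^*-\boldsymbol\theta\rangle\le0$ for all $\boldsymbol\theta\in\boldsymbol\Theta$. Kwon and Lyu call it *$\varepsilon$-approximate stationary* if

$$\sigma(\boldsymbol\theta^*):=-\inf_{\boldsymbol\theta\in\boldsymbol\Theta\setminus\{\boldsymbol\theta^*\}}\Big\langle\nabla f(\boldsymbol\theta^*),\frac{\boldsymbol\theta-\boldsymbol\theta^*}{\|\boldsymbol\theta-\boldsymbol\theta^*\|}\Big\rangle\le\sqrt\varepsilon.\tag{3}$$

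The *worst-case iteration complexity* $N_\varepsilon$ is the supremum, over $\boldsymbol\theta_0\in\boldsymbol\Theta$, of the first index $n$ at which $\boldsymbol\theta_n$ satisfies (3).

For $r\ge0$, let $S_r(\boldsymbol\theta^*)$ be the least $s\ge0$ such that

$$\langle\nabla f(\boldsymbol\theta^*),\boldsymbol\theta^*-\boldsymbol\theta\rangle\le s\,\max\{\|\boldsymbol\theta-\boldsymbol\theta^*\|,\,r\}\qquad\text{for all }\boldsymbol\theta\in\boldsymbol\Theta.\tag{4}$$

Then $S_0=\max\{\sigma,0\}$, so (3) is equivalent to $S_0(\boldsymbol\theta^*)\le\sqrt\varepsilon$. The quantity $S_r(\boldsymbol\theta^*)$ is non-increasing in $r$ and is at most $\|\nabla f(\boldsymbol\theta^*)\|$. If $\boldsymbol\Theta$ contains the closed ball of radius $r>0$ about $\boldsymbol\theta^*$, a step of length $r$ against the gradient shows that $S_r(\boldsymbol\theta^*)=S_0(\boldsymbol\theta^*)=\|\nabla f(\boldsymbol\theta^*)\|$.

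For $r>0$, convexity shows that $rS_r$ is the largest decrease of the linearized objective over feasible points within distance $r$. This is a standard criticality measure in trust-region theory (Conn et al., 2000, Chapter 12; Cartis et al., 2020). We take $r$ proportional to the square root of the error, a balance familiar from the variational principle of Ekeland (1974).

## 3. Statement of the results

We work under three assumptions.

**Assumption 3.1.** There are constants $L^{(i)}>0$ such that $\|\nabla f(\boldsymbol\theta)-\nabla f(\boldsymbol\theta')\|\le L^{(i)}\|\boldsymbol\theta-\boldsymbol\theta'\|$ whenever $\boldsymbol\theta,\boldsymbol\theta'\in\boldsymbol\Theta$ differ only in block $i$.

Changing one block at a time and applying the Cauchy–Schwarz inequality, we see that $\nabla f$ is $L$-Lipschitz on $\boldsymbol\Theta$, where $L:=\big(\sum_i(L^{(i)})^2\big)^{1/2}$.

**Assumption 3.2.** Each $\Theta^{(i)}$ is closed and convex.

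**Assumption 3.3.** The *optimality gaps*

$$\Delta_n:=\max_{1\le i\le m}\Big(g_n^{(i)}(\theta_n^{(i)})-\inf_{\Theta^{(i)}}g_n^{(i)}\Big)\tag{5}$$

satisfy $\sum_{n\ge1}\Delta_n<\infty$.

**Theorem 3.4.** *Let $(\boldsymbol\theta_n)_{n\ge0}$ be a run of BCD-PR satisfying Assumptions 3.1–3.3, with $0<\tau_-\le\tau_n^{(i)}\le\tau_+<\infty$ for all $n$ and $i$. Set*

$$K:=\sqrt m\,L+\tau_+,\qquad C:=\frac{4K^2}{\tau_-},\qquad E:=f(\boldsymbol\theta_0)+2m\sum_{n\ge1}\Delta_n,$$

$$r_n:=\sqrt{2m\Delta_n/K},\qquad s_n:=S_{r_n}(\boldsymbol\theta_n).$$

**(i)** *(Convergence) All limit points of $(\boldsymbol\theta_n)$ are stationary.*

**(ii)** *(Rate) We have $\sum_{n\ge1}s_n^2\le CE$. In particular, for every $n\ge1$,*

$$\min_{1\le k\le n}s_k^2\le\frac{CE}{n}.\tag{6}$$

**(iii)** *(Complexity) For every $\varepsilon>0$, some $n\le1+CE/\varepsilon$ satisfies $s_n\le\sqrt\varepsilon$. This bound is $O(\varepsilon^{-1})$ uniformly over any family of runs on which $f(\boldsymbol\theta_0)$ and $\sum_n\Delta_n$ are bounded.*

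By Section 2, $s_n$ equals the original measure $S_0(\boldsymbol\theta_n)$ if sweep $n$ is exact, or if the ball of radius $r_n$ about $\boldsymbol\theta_n$ is feasible. The latter always holds for unconstrained problems. In particular, the exact method has $N_\varepsilon\le1+C\varepsilon^{-1}\sup_{\boldsymbol\Theta}f$.

In all cases, the original criterion is met after one projected gradient step. This step is applied only to the output and does not alter the run. Let $\Pi$ denote the Euclidean projection onto $\boldsymbol\Theta$.

**Corollary 3.5** (Original criterion for inexact runs). *In the setting of Theorem 3.4, the points $\hat{\boldsymbol\theta}_n:=\Pi\big(\boldsymbol\theta_n-K^{-1}\nabla f(\boldsymbol\theta_n)\big)$ satisfy*

$$\sum_{n\ge1}S_0(\hat{\boldsymbol\theta}_n)^2\le4CE.$$

*Hence $\hat{\boldsymbol\theta}_n$ satisfies (3) for some $n\le1+4CE/\varepsilon$.*

**Relation to the printed theorem.** Kwon and Lyu impose Assumptions 3.1 and 3.3, convex blocks, compact sub-level sets in $\boldsymbol\Theta$, and bounded coefficients with $\tau_n^{(i)}>L^{(i)}$. These hypotheses imply ours. We may take $\tau_-=\min_iL^{(i)}$. Also, a convergent sequence in $\boldsymbol\Theta$ has bounded objective values and thus lies in a compact sub-level set, so $\boldsymbol\Theta$ is closed.

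Their first assertion is (i), unchanged. Their second is

$$\min_{1\le k\le n}\sigma(\boldsymbol\theta_k)^2\le\Big(M+2m\sum_{j\ge1}\Delta_j\Big)\frac{(\log n)^2}{n},\tag{7}$$

with $M$ independent of $\boldsymbol\theta_0$. Their third is $N_\varepsilon=O(\varepsilon^{-1}(\log\varepsilon^{-1})^2)$, for unit coefficients and $\sup_{\boldsymbol\theta_0}\sum_n\Delta_n<\infty$.

We read (7) for $n\ge2$, since its right side vanishes at $n=1$. We also read $\sigma$ as its positive part $S_0$, since $\sigma$ can be negative at a stationary point. Even so, the last two assertions fail for two independent reasons.

- They fail for inexact iterates near the boundary (Example 4.1). We therefore use $s_n$ or $S_0(\hat{\boldsymbol\theta}_n)$.
- Uniformity in $\boldsymbol\theta_0$ can fail when $f$ is unbounded on $\boldsymbol\Theta$ (Example 4.2). The original proof itself treats $\sup_{\boldsymbol\Theta}f$ as finite.

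With these corrections, (iii) and Corollary 3.5 improve on the third assertion. The precise form of the second is recovered as well.

**Corollary 3.6** (Printed form of the rate). *Assume the hypotheses of Kwon and Lyu and $\sup_{\boldsymbol\Theta}f<\infty$. There is an $M$, independent of $\boldsymbol\theta_0$ and of the gaps, such that for all $n\ge2$ the right side of (7) bounds both $\min_{1\le k\le n}s_k^2$ and $\min_{1\le k\le n}S_0(\hat{\boldsymbol\theta}_k)^2$.*

Theorem 3.4 is proved in Appendix A and the corollaries in Appendix B.

## 4. Necessity of the corrections

Both examples have $m=1$, $L^{(1)}=1/2$ and $\tau_n^{(1)}\equiv1$. Both satisfy every hypothesis of the printed theorem.

### 4.1. Inexact iterates near the boundary

**Example 4.1.** Let $\boldsymbol\Theta=[0,1]$ and $f(\theta)=1+\theta$, continued by $(1+\theta/2)^2$ for $\theta<0$. Fix any summable sequence $1=c_0\ge c_1\ge\cdots$ of positive numbers, and set $\theta_n=c_n\theta_0$.

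On $[0,1]$, the function $g_n^{(1)}$ has derivative $1+\theta-\theta_{n-1}\ge0$, so it is minimized at $0$. Therefore

$$\Delta_n=\theta_n\big(1-\theta_{n-1}+\tfrac12\theta_n\big)\le\theta_n\le c_n,$$

and the gaps are summable uniformly in $\theta_0$. Yet if $\theta_0>0$, every iterate is positive, so $\sigma(\theta_n)=1$ for all $n$. Thus (7) fails for every $M$, and $N_\varepsilon=\infty$ for $\varepsilon<1$. This happens however fast $c_n$ decays.

The gap in the original argument is in Proposition A.4 of Kwon & Lyu (2023). There, an inequality obtained from the points $\boldsymbol\theta_n+a(\boldsymbol\theta-\boldsymbol\theta_n)$ with $a\in[0,1]$ is extended to all $a\ge0$. For $a>1$ these points need not be feasible.

The example also shows that $r_n$ cannot be replaced by $\rho_n=\kappa\Delta_n^\alpha$ for any $\kappa>0$ and $\alpha>1/2$. Since $\Delta_n\le1$ and $S_r$ is non-increasing in $r$, it suffices to treat $\alpha<1$. Take $\theta_0=1$ and $c_n=(n+1)^{-p}$ with $1<p<1/(2-2\alpha)$. Then

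$$S_{\rho_n}(\theta_n)=\min\{1,\theta_n/\rho_n\}\ge\min\{1,c_n^{1-\alpha}/\kappa\}.$$

Hence $\min_{1\le k\le n}S_{\rho_k}(\theta_k)^2$ is at least a positive constant times $n^{-p(2-2\alpha)}$, which is not $O((\log n)^2/n)$.

### 4.2. Dependence on the initial point

**Example 4.2.** Let $\boldsymbol\Theta=\mathbb R$ and $f(\theta)=\theta^2/4$. Exact updates give $\theta_n=(2/3)^n\theta_0$, so

$$\min_{1\le k\le n}\sigma(\theta_k)^2=\tfrac14(2/3)^{2n}\theta_0^2.$$

For each fixed $n$, this is unbounded in $\theta_0$. Thus no $M$ independent of $\theta_0$ satisfies (7), and $N_\varepsilon=\infty$ for every $\varepsilon>0$.

## 5. Conclusion

A sweep of BCD-PR approximately minimizes one separable function. Testing this property at two points proves stationarity of limit points and an $O(\varepsilon^{-1})$ complexity bound, for exact and inexact updates alike. An error $\Delta_n$ in function value certifies approximate stationarity at the scale $\sqrt{\Delta_n}$, and the exponent $1/2$ cannot be increased.

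## Appendix A. Proof of Theorem 3.4

Write $d_n:=\|\boldsymbol\theta_n-\boldsymbol\theta_{n-1}\|$ and $b_n:=K(d_n+r_n)$.

**Proposition A.1** (One sweep). *For every $n\ge1$,*

$$s_n^2\le b_n^2\le C\big(f(\boldsymbol\theta_{n-1})-f(\boldsymbol\theta_n)+2m\Delta_n\big).\tag{8}$$

*Proof.* Let $G(\boldsymbol\theta):=\sum_{i=1}^m g_n^{(i)}(\theta^{(i)})$. By (5),

$$G(\boldsymbol\theta_n)\le G(\boldsymbol\eta)+m\Delta_n\qquad\text{for all }\boldsymbol\eta\in\boldsymbol\Theta.\tag{9}$$

*First test point.* Take $\boldsymbol\eta=\boldsymbol\theta_{n-1}$. The differences $f_n^{(i)}(\theta_{n-1}^{(i)})-f_n^{(i)}(\theta_n^{(i)})$ telescope over $i$, so (9) gives

$$\tfrac12\tau_-d_n^2\le f(\boldsymbol\theta_{n-1})-f(\boldsymbol\theta_n)+m\Delta_n .$$

Add $\frac12\tau_-r_n^2\le\frac12Kr_n^2=m\Delta_n$ and use $b_n^2\le2K^2(d_n^2+r_n^2)$. This proves the right inequality in (8).

*Second test point.* Since $G$ is separable and each $\nabla g_n^{(i)}$ is $(L^{(i)}+\tau_+)$-Lipschitz, $\nabla G$ is $K$-Lipschitz on $\boldsymbol\Theta$. The $i$th block of $\nabla G(\boldsymbol\theta_n)$ is

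$$\nabla_if\big(\theta_n^{(1)},\dots,\theta_n^{(i)},\theta_{n-1}^{(i+1)},\dots,\theta_{n-1}^{(m)}\big)+\tau_n^{(i)}\big(\theta_n^{(i)}-\theta_{n-1}^{(i)}\big).$$

Here $\nabla_if$ is evaluated at a point of $\boldsymbol\Theta$ within distance $d_n$ of $\boldsymbol\theta_n$. Hence

$$\|\nabla G(\boldsymbol\theta_n)-\nabla f(\boldsymbol\theta_n)\|\le\sqrt m\,Ld_n+\tau_+d_n=Kd_n.\tag{10}$$

Fix $\boldsymbol\theta\in\boldsymbol\Theta$ and $r>r_n$, and take

$$\boldsymbol\eta=\boldsymbol\theta_n+t(\boldsymbol\theta-\boldsymbol\theta_n),\qquad t:=\frac r{\max\{\|\boldsymbol\theta-\boldsymbol\theta_n\|,r\}}\in(0,1].$$

Then $\boldsymbol\eta\in\boldsymbol\Theta$, $\|\boldsymbol\eta-\boldsymbol\theta_n\|\le r$ and $m\Delta_n\le Kr^2/2$. Applying (9) and Lemma C.1, and then (10), we get

$$0\le\langle\nabla G(\boldsymbol\theta_n),\boldsymbol\eta-\boldsymbol\theta_n\rangle+Kr^2\le t\langle\nabla f(\boldsymbol\theta_n),\boldsymbol\theta-\boldsymbol\theta_n\rangle+Kr(d_n+r).$$

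Dividing by $t$ gives

$$\langle\nabla f(\boldsymbol\theta_n),\boldsymbol\theta_n-\boldsymbol\theta\rangle\le K(d_n+r)\max\{\|\boldsymbol\theta-\boldsymbol\theta_n\|,r\}.$$

Let $r\downarrow r_n$. By (4), $s_n\le b_n$. $\square$

**Proof of Theorem 3.4.** Sum (8) over $n$. Since $f\ge0$,

$$\sum_{n\ge1}s_n^2\le\sum_{n\ge1}b_n^2\le CE.\tag{11}$$

This proves (ii). Taking $n=\lfloor CE/\varepsilon\rfloor+1$ in (6) proves (iii).

For (i), suppose $\boldsymbol\theta_{n_k}\to\boldsymbol\theta_\infty$. The limit lies in the closed set $\boldsymbol\Theta$. We have $s_n\to0$ by (11) and $r_n\to0$ by Assumption 3.3. Thus, for each $\boldsymbol\theta\in\boldsymbol\Theta$, (4) and the continuity of $\nabla f$ on $\boldsymbol\Theta$ give

$$\langle\nabla f(\boldsymbol\theta_\infty),\boldsymbol\theta_\infty-\boldsymbol\theta\rangle\le\lim_{k\to\infty}s_{n_k}\max\{\|\boldsymbol\theta-\boldsymbol\theta_{n_k}\|,r_{n_k}\}=0.\qquad\square$$

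## Appendix B. Proofs of Corollaries 3.5 and 3.6

**Proof of Corollary 3.5.** We use the usual gradient-mapping argument; compare Nesterov (2013). Put $e:=\|\hat{\boldsymbol\theta}_n-\boldsymbol\theta_n\|$ and $v:=\nabla f(\boldsymbol\theta_n)+K(\hat{\boldsymbol\theta}_n-\boldsymbol\theta_n)$. The variational inequality for projection onto a closed convex set reads

$$\langle v,\hat{\boldsymbol\theta}_n-\boldsymbol\theta\rangle\le0\qquad\text{for all }\boldsymbol\theta\in\boldsymbol\Theta.\tag{12}$$

Taking $\boldsymbol\theta=\boldsymbol\theta_n$ and using $s_n\le b_n$, we get

$$Ke^2\le\langle\nabla f(\boldsymbol\theta_n),\boldsymbol\theta_n-\hat{\boldsymbol\theta}_n\rangle\le b_n\max\{e,r_n\}.$$

If $e>r_n$, this gives $Ke\le b_n$. Otherwise $Ke\le Kr_n\le b_n$ as well. By (12) and the Cauchy–Schwarz inequality,

$$S_0(\hat{\boldsymbol\theta}_n)\le\|\nabla f(\hat{\boldsymbol\theta}_n)-v\|\le(L+K)e\le2b_n.$$

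Both claims now follow from (11). $\square$

**Proof of Corollary 3.6.** Here $\boldsymbol\Theta$ is itself a sub-level set, so it is compact and $B:=\max_{\boldsymbol\Theta}\|\nabla f\|$ is finite. Take

$$M:=\max\Big\{\sup_{\boldsymbol\Theta}f,\ \frac{B^2\exp(2\sqrt C)}{(\log2)^2}\Big\}.$$

By Theorem 3.4 and Corollary 3.5, both minima are at most $4CE/n$. This suffices when $(\log n)^2\ge4C$. Otherwise $2\le n<\exp(2\sqrt C)$, and both minima are at most $B^2\le M(\log n)^2/n$. $\square$

## Appendix C. Auxiliary lemma

**Lemma C.1** (Classical quadratic upper bound). *If $G$ is differentiable and $\nabla G$ is $K$-Lipschitz on a convex set containing $x$ and $x+h$, then*

$$G(x+h)\le G(x)+\langle\nabla G(x),h\rangle+\tfrac K2\|h\|^2.$$

*Proof.* The difference $G(x+h)-G(x)-\langle\nabla G(x),h\rangle$ equals $\int_0^1\langle\nabla G(x+uh)-\nabla G(x),h\rangle\,du$, and the integrand is at most $Ku\|h\|^2$. $\square$
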